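# Condensation in distributionally robust standard quadratic optimization with GOE data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein ambiguity of radius $\theta$ adds a ridge term to a standard quadratic optimization problem, and the support of the solution tends to grow with $\theta$. We ask how evenly the solution is then spread, and where the worst-case distribution spends its transport budget. For noise from the Gaussian Orthogonal Ensemble (GOE) of order $n$, both condense on one index. The solution stops being a vertex at the sharp threshold $\theta=(2-\sqrt2)\sqrt{\log n}$. For pure noise and $\theta=n^\alpha$ with $0<\alpha<1/2$, one coordinate carries asymptotically the fraction $1-2\alpha$ of the squared Euclidean norm, and every other coordinate carries a vanishing fraction. More generally, the $n^\gamma$ largest coordinates carry $(1-2\alpha)/(1-\gamma)$ for $0\le\gamma\le2\alpha$. The leading order of the optimal value does not determine this profile. We obtain it by exchange arguments and a chaos estimate for sparse Gaussian optimization problems.

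**Keywords:** Wasserstein ambiguity, Gaussian Orthogonal Ensemble, condensation, disorder chaos

## 1 Introduction

### 1.1 Motivation and historical remarks

A standard quadratic optimization problem (StQP) asks for the least value of $x^\top Qx$ on $\Delta=\{x\in\mathbb R^n_+:\sum_ix_i=1\}$. This class contains the maximum clique problem [18]. Suppose that $Q$ is known only through a sample with empirical law $\widehat{\mathbb P}_N$ and mean $\overline Q$. For Wasserstein balls with Frobenius cost, Bomze, de Vicente, Lisser and Zhang [5, Theorem 3.2] proved
$$\min_{x\in\Delta}\ \sup_{W_p(\mathbb P,\widehat{\mathbb P}_N)\le\theta}\mathbb E_{\mathbb P}[x^\top Qx]=\min_{x\in\Delta}x^\top(\overline Q+\theta I)x. \tag{DRStQP}$$
The worst-case distribution adds $\theta xx^\top/x^\top x$ to every sample point. The robust model of [6] and the chance-constrained model of [3] lead to the same ridge term. A further variant is treated in [4].

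In the GOE experiments of [5], the solution spreads over more indices as $\theta$ grows. This looks like diversification, in line with the optimality of equal weights under high ambiguity [19]. We show that it is very uneven. For radii up to $n^{1/2-c}$, the worst-case shift has a positive fraction of its squared norm in a single diagonal entry.

The rigorous results on random StQPs closest to ours concern $\theta=0$. Sparsity of the solution was established in [11, 10, 12]. Recently X. Chen [9] showed that the GOE solution is a vertex with probability tending to one, and found the exact asymptotics of the exceptional probability. At the other end, $\theta\asymp\sqrt n$ is the random replicator model, which has been analysed by the non-rigorous replica method [13, 2]. We know of no earlier description of the solution between these regimes.

The closest structural result is due to W.-K. Chen and Sen [8]. On $\ell_p$-spheres with $1<p<2$, near-maximizers of a Gaussian quadratic form consist of one spike and a delocalized part. The stars of Section 2.3 follow their construction. In [8], the size of the spike is forced by the leading order of the value. For polynomial radii in (DRStQP) it is not (Remark 4.13). Our proof instead uses the principle, developed by Chatterjee [7], that a chaotic maximizer makes the maximum fluctuate little.

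### 1.2 Notation, contributions and organization of the paper

**Vectors.** We write $\|\cdot\|$ for the Euclidean norm. The operations $\wedge$ and $(\cdot)_+$ act entrywise. For $x\ge0$ with ordered entries $x_{(1)}\ge x_{(2)}\ge\cdots$, padded with zeros, put
$$s_j=\sum_{i\le j}x_{(i)}^2,\qquad m_j=\sum_{i\le j}x_{(i)},\qquad \bar s_j=\frac{s_{j-1}+s_j}2,\qquad D(x)=\sum_ix_{(i)}\big(\|x\|^2-\bar s_i\big).$$
Throughout, $L=\log n$ and $\ell(k)=\sqrt{2\log(n/k)}$ for $0<k\le n$.

**Probability.** A matrix $G\sim\mathrm{GOE}(n)$ is symmetric with independent centered Gaussian entries, of variance $2$ on the diagonal and $1$ above it. The vectors $g,w$ are standard Gaussian and independent of $G$ and of each other. The standard normal tail is $\bar\Phi$. "W.h.p." means with probability tending to one as $n\to\infty$. Limits of random quantities are in probability. Positive constants $c,C$ may change from line to line.

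**Main contributions and organization.** With $\theta$ measured in units of the sampling noise, this paper

- shows that the vertex optimality of [9] persists up to $\theta=(2-\sqrt2)\sqrt L$ and no further, and finds the optimal value and largest weight beyond this threshold (Theorem 3.1);
- proves, for pure noise and $\sqrt L\ll\theta\le n^{1/2-c}$, that the normalized solution satisfies
$$s_j=\frac{\log(n/\theta^2)}{\log(n/j)}+o_P(1)\quad\text{uniformly in }1\le j\le\theta^2$$
(Theorem 4.11);
- deduces how the worst-case distribution allocates its budget (Corollary 4.12); and
- establishes a chaos estimate with exponential tails for arbitrary sparse, permutation-invariant sets of nonnegative vectors (Appendix A).

Section 2 bounds GOE quadratic forms. Sections 3 and 4 treat small and large radii, respectively.

## 2 Basics on GOE quadratic forms

### 2.1 The setting

As in [5], the sample consists of $N$ independent copies of $Q_{\rm nom}+\beta G$. Its mean has the law of $Q_{\rm nom}-\beta N^{-1/2}G$. We measure $Q_{\rm nom}$ and $\theta$ in units of $\beta N^{-1/2}$. The value of (DRStQP) is then $-V$, where
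$$V=\max_{x\in\Delta}\big[x^\top(G-Q_{\rm nom})x-\theta\|x\|^2\big]. \tag{1}$$
Let $x^*$ be a maximizer and $\hat x=x^*/\|x^*\|$.

We use four classical facts [1, 17, 20]. Here $f$ is a $K$-Lipschitz function of a standard Gaussian vector.

- **(G1)** Concentration: $\mathbb P(\pm(f-\mathbb Ef)\ge t)\le e^{-t^2/2K^2}$.
- **(G2)** Isoperimetry: if the $t$-neighbourhood of a set has Gaussian measure $\bar\Phi(y)$, then the set has measure at most $\bar\Phi(y+t)\le e^{-ty}\bar\Phi(y)$.
- **(G3)** Sudakov–Fernique: of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum.
- **(G4)** Maurey–Pisier: $\mathbb E\exp\{\lambda[f(g)-f(g\cos\psi+w\sin\psi)]\}\le e^{\lambda^2K^2\psi^2/2}$. This follows by differentiating along the rotation and applying Jensen's inequality.

### 2.2 Upper bounds

The first lemma is a union bound over principal submatrices. For fixed size, constraints of this kind are shown to be sharp in [14].

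**Lemma 2.1.** *There is a random variable $\Gamma\ge0$ with $\mathbb E\Gamma\le C$ such that*
$$\langle G,A\rangle_F+g^\top q\le\sqrt k\,(\ell(k)+\Gamma)\sqrt{2\|A\|_F^2+\|q\|^2}$$
*holds simultaneously for all sets $S$ of any size $k$, all $q\in\mathbb R^S$, and all symmetric $A$ supported on $S\times S$ whose off-diagonal entries are $\max(p_i,p_l)$ for some $p\in\mathbb R^S_+$.*

*Proof.* Fix $S$. Let $X_S$ be the supremum of the left side subject to $2\|A\|_F^2+\|q\|^2\le1$. It is $1$-Lipschitz in the standardized data. The diagonal of $A$ and the vector $q$ contribute at most $\sqrt{2k}$ to $\mathbb EX_S$. The off-diagonal part $B(p)$ satisfies
$$\|B(p)\|_F^2\ge(k-1)\|p\|^2,\qquad \|B(p)-B(p')\|_F^2\le2(k-1)\|p-p'\|^2.$$
By (G3) it also contributes at most $\sqrt{2k}$. Hence $\mathbb EX_S\le3\sqrt k$.

There are at most $e^{k+k\ell(k)^2/2}$ sets of size $k$. By (G1), for $t\ge2$ the probability that some $X_S$ exceeds $\sqrt k(\ell(k)+3+t)$ is at most $\sum_ke^{k(1-t^2/2)}\le Ce^{-t^2/2}$. ∎

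Put $\kappa_0=1-1/\sqrt2$.

**Proposition 2.2.** *Let $0\ne x\ge0$ and $\eta\ge0$ satisfy $\|x\|^2+\eta=1$, and set $Y=x^\top Gx+2\sqrt\eta\,g^\top x$. For every $0<K\le n$,*
$$Y\le(\ell(K)+\Gamma)\big(2\|x\|_1-D(x)\big)+3\sqrt{LK}. \tag{2}$$
*Moreover,*
$$Y\le2(\ell(1)+\Gamma)\Big(\|x\|_1-\kappa_0-\frac{1-x_{(1)}}{25}+\eta\Big). \tag{3}$$

*Proof.* Relabel so that $x$ is decreasing. For $u>0$ let $S_u=\{i:x_i>u\}$ and $k=|S_u|$. Put $A_u=(\max(x_i,x_l))_{i,l\in S_u}$ and $q_u=2\sqrt\eta\,\mathbf 1_{S_u}$. Then $\int A_u\,du=xx^\top$, $\int q_u\,du=2\sqrt\eta\,x$, and
$$2\|A_u\|_F^2+\|q_u\|^2=4\sum_{i\le k}(\bar s_i+\eta).$$
Lemma 2.1 and the arithmetic–geometric mean inequality give
$$\langle G,A_u\rangle_F+g^\top q_u\le(\ell(k)+\Gamma)\sum_{i\le k}(1+\bar s_i+\eta).$$
The last sum is at most $2k$, and its integral over $u$ is $2\|x\|_1-D(x)$. The levels with $k<K$ satisfy $\int k\,du\le\sqrt K$. This proves (2).

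For (3), write $a=x_1$ and note that $x_2\le1/\sqrt2$. Modify the layers so that index $1$ belongs to $S_u$ exactly when $u<1/\sqrt2$. On these layers put $(A_u)_{11}=\sqrt2a^2$ and $(q_u)_1=2\sqrt{2\eta}\,a$. Both integrals are unchanged, and the same argument gives
$$\frac Y{\ell(1)+\Gamma}\le\frac{1+a^4+2\eta a^2}{\sqrt2}+2(\|x\|_1-a)-\sum_{i\ge2}x_i(\|x\|^2-\bar s_i).$$
Using $x_i\ge x_i^2/a$ and telescoping, the last sum is at least
$$\frac{(1-a^2-\eta)^2}{2a}\ge2(1-a^2)^2(1-a)-2(1-a^2)\eta.$$
Here we used $y^2/2a\ge2py-2p^2a$ with $p=1-a^2$. Therefore $Y\le2(\ell(1)+\Gamma)(\|x\|_1-f(a)+\eta)$, where
$$f(a)=\kappa_0+(1-a)\Big[\frac{(1+a)(1+a^2)}{2\sqrt2}+(1-a^2)^2-1\Big].$$
By $a\ge a^2$ and Cauchy–Schwarz, the bracket is at least $4/(1+2\sqrt2)-1>1/25$. ∎

### 2.3 Stars

Let $i_0$ index the largest diagonal entry of $G$, and let $B$ index the $k$ largest off-diagonal entries of row $i_0$. The *star* with parameters $(k,\eta)$ is the unit vector
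$$\omega=\sqrt{1-\eta}\,e_{i_0}+\sqrt{\eta/k}\,\mathbf 1_B,\qquad \|\omega\|_1\le1+\sqrt{\eta k}.$$
For $k=0$ we take $\eta=0$ and $\omega=e_{i_0}$.

Let $k\le n^{1-c}$. Then $G_{i_0i_0}=2\sqrt L+o_P(1)$, and the block $B\times B$ contributes $O_P(1)$. Since $n\bar\Phi(\ell(k)-1)/k\to\infty$, the selected entries exceed $\ell(k)-1$ w.h.p. Thus
$$\omega^\top G\omega\ge2(1-\eta)\sqrt L+2\sqrt{\eta(1-\eta)k}\,(\ell(k)-1)-O_P(1), \tag{4}$$
where the middle term is absent for $k=0$.

## 3 Small radii; the vertex threshold

**Theorem 3.1.** *Let $\theta=t\sqrt L$ with $0\le t=t_n\le L^{1/4}$, and let all entries of $Q_{\rm nom}$ be uniformly $o(\sqrt L/(1+t)^2)$. Put $\lambda=t+2\sqrt2-2$ and $y_0=\min\{1,\sqrt2/\lambda\}$. Then $\hat x_{(1)}\to1$, both $\|x^*\|$ and $x^*_{(1)}$ equal $(1+o_P(1))y_0$, and*
$$\frac V{\sqrt L}=(1+o_P(1))\begin{cases}2-t,&t\le2-\sqrt2,\\ 2/\lambda,&t\ge2-\sqrt2.\end{cases}$$
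*W.h.p. $x^*$ is a vertex if $\limsup t<2-\sqrt2$, and is not a vertex if $\liminf t>2-\sqrt2$.*

*Proof.* Let $\varphi(y)=2\sqrt2y-\lambda y^2$. On $(0,1]$ we have $\varphi(y_0)-\varphi(y)\ge\lambda(y-y_0)^2$.

Rescale the star with $k=\lceil L^2\rceil$ and $\eta=(1/y_0-1)^2/k$ to lie in $\Delta$. By (4),
$$V/\sqrt L\ge\varphi(y_0)-O_P(y_0/\sqrt L)-o(y_0^2).$$
Put $y=\|x^*\|=1/\|\hat x\|_1$. Applying (3) to $\hat x$ with $\eta=0$ gives
$$V/\sqrt L\le\varphi(y)-c(1-\hat x_{(1)})y^2+O_P(y/\sqrt L)+o(y_0^2).$$
Since $L^{-1/2}=o(y_0)$, the two bounds force $y/y_0\to1$ and $\hat x_{(1)}\to1$. This proves everything except exact vertex optimality.

Let $\limsup t<2-\sqrt2$. Write $x^*=(1-\zeta)e_i+\zeta u$ with $u\in\Delta$, $u_i=0$ and $\zeta\to0$. All entries of $G$ are $O_P(\sqrt L)$, so the formula for $V$ gives $G_{ii}=(2+o_P(1))\sqrt L$. Whenever $G_{il}\ge0$, Lemma 2.1 with $S=\{i,l\}$ gives $G_{ii}^2+2G_{il}^2\le(8+o_P(1))L$. Hence $\max_{l\ne i}G_{il}\le(\sqrt2+o_P(1))\sqrt L$. The objective of (1) at $x^*$ minus its value at $e_i$ is therefore at most
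$$-2\zeta\sqrt L\,\big(2-t-\sqrt2-o_P(1)\big).$$
Thus $\zeta=0$ w.h.p. ∎

**Remark 3.2.** For fixed $t$, $\beta$ and $N$, the theorem covers the weighted clique matrices of [5], whose entries are bounded. By [5, Corollary 3.6], it also applies to the chance-constrained GOE model. Confidence level $1-n^{-\kappa}$ corresponds to $t\to2\sqrt\kappa$, so there the vertex threshold is $\kappa=3/2-\sqrt2$.

## 4 Large radii; the condensation law

Until Theorem 4.11 we assume $Q_{\rm nom}=0$ and $L^{3/4}\le\theta\le n^{1/2-c_0}$, with $c_0>0$ fixed and $n$ large. Constants may depend on $c_0$. Put
$$\mu=\ell(\theta^2),\qquad M=\theta/\mu,\qquad R_j=\mu/\ell(j),\qquad \varepsilon=L^{-1/8}.$$
Then $\mu\asymp\sqrt L$ and $M\ge c\varepsilon^{-2}$. Also $c\le R_j\le1$ for $1\le j\le\theta^2$. Our aim is to prove $s_j(\hat x)=R_j^2+o_P(1)$.

### 4.1 First-order estimates

**Lemma 4.1.** *W.h.p. $V=(1+O(\varepsilon^2))\mu/M$ and*
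$$|\operatorname{supp}\hat x|\le\theta^2,\qquad \big|\|\hat x\|_1-M\big|\le C\varepsilon M,\qquad D(\hat x)\le C\varepsilon^2M. \tag{5}$$

*Proof.* The star with $k=\lceil\theta^2\rceil$ and $\eta=M^2/k\le\mu^{-2}$ gives $V\ge(1-C\varepsilon^2)\theta/M^2$. Let $y=\|\hat x\|_1/M$. By (2) with $K=\theta^2/L^3$, w.h.p.
$$\theta+VM^2y^2=\hat x^\top G\hat x\le\theta(1+\varepsilon^2)\big(2y-D(\hat x)/M\big)+3\theta/L.$$
Hence $(y-1)^2+D(\hat x)/M\le C\varepsilon^2$, and the upper bound on $V$ follows too.

For the support we use second-order optimality, as in [10]. The form $G-\theta I$ is nonpositive on a hyperplane of $\mathbb R^{\operatorname{supp}\hat x}$. Suppose the support has at least $k=\lfloor\theta^2\rfloor+1$ elements. By interlacing, some principal $k\times k$ submatrix has second largest eigenvalue $\lambda_2\le\sqrt k$.

For a fixed submatrix, $(\sum_{i\ge2}(\lambda_i-\sqrt k)_+^2)^{1/2}$ is $\sqrt2$-Lipschitz by the Hoffman–Wielandt inequality. Its mean is at least $ck$ by the semicircle law. So the event above has probability at most $n^ke^{-ck^2}=o(1)$. ∎

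Let $v=(1+O(\varepsilon^2))\mu/M$ be a median of $V$, and define
$$H(x)=x^\top Gx-v\|x\|_1^2,\qquad H^*=\max\{H(x):x\ge0,\ \|x\|\le1\}.$$

**Lemma 4.2.** *Both $H^*$ and $H(\hat x)$ equal $\theta+O_P(1)$.*

*Proof.* The numbers $H^*-\theta$ and $V-v$ have the same sign. So $\theta$ is a median of $H^*$, and (G1) gives the first claim.

W.h.p. a maximizer $x$ of $H$ is a unit vector with $x^\top Gx\ge\theta/2$. By (3) it then has $\|x\|_1\ge cM$. Since $H^*\le\theta+(V-v)\|x\|_1^2$, we get $(v-V)_+M^2=O_P(1)$. Finally, $H^*\ge H(\hat x)=\theta-(v-V)\|\hat x\|_1^2$. ∎

Call a deterministic set $\mathcal C$ of unit vectors *excluded* if $\mathbb E\sup_{\mathcal C}H\le\theta-c\sqrt L$. By Lemma 4.2 and (G1), w.h.p. $\hat x$ avoids any given family of $L^{O(1)}$ sets that are excluded with the same $c$.

### 4.2 Exchanging the largest coordinates

We split a vector into a head, formed by its largest entries, and a tail. We never compute the optimal contribution of the tail. It cancels when one head is compared with another.

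**Definition 4.3.** A *cell* is specified by an integer $1\le j\le\theta^2$, numbers $r_0\in[\varepsilon,1]$ and $m\in[r_0,2\varepsilon M]$, and two nonempty subsets of $\mathbb R^n_+$:

- a set $\mathcal H$ of *heads* $h$ with at most $j$ nonzero entries, $\|h\|=r_0$ and $\|h\|_1\le m$;
- a permutation-invariant set $\mathcal Z$ of *tails* $z$ with at most $\theta^2$ nonzero entries, $|\|z\|_1-M|\le C\varepsilon M$, and $r(z):=(1-\|z\|^2)^{1/2}\in[r_0,(1+\varepsilon)r_0]$.

The cell $\mathcal C$ consists of the unit vectors $r(z)h/r_0+z$ for which $h$ and $z$ have disjoint supports.

Let $\mathcal T$ be the finite set obtained by rounding all entries of the pairs $(r(z),z)$ down to multiples of $n^{-4}$. Define
$$F(g,G)=\max_{(r,z)\in\mathcal T}\big[2r\,g^\top z+z^\top Gz-v\|z\|_1^2\big].$$
This function is convex, and $\sqrt6$-Lipschitz in the standardized data. The rounding changes the expected suprema below by $o(1)$.

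**Lemma 4.4.** *For every cell,*
$$\mathbb EF+2r_0^2\sqrt L-2\mu r_0\le\theta+C\varepsilon\sqrt L. \tag{6}$$
*For every integer $1\le k\le\varepsilon M^2$,*
$$\mathbb EF+2r_0\sqrt{\varepsilon k}\,\big(r_0\ell(k)-\mu-C\varepsilon\sqrt L\big)\le\theta+C\sqrt L. \tag{7}$$

*Proof.* Take the star $\omega$ with $k=0$ for (6), and with parameters $(k,\varepsilon)$ for (7). Let $B'$ be its support, and let $z^\circ$ be $z$ with the entries in $B'$ set to zero. Put
$$F^\circ=\max_{(r,z)\in\mathcal T}\big[2r(G\omega)^\top z^\circ+z^{\circ\top}Gz^\circ-v\|z^\circ\|_1^2\big].$$
Condition on $i_0$, $B$ and the block $B'\times B'$. The other entries are then independent Gaussians, conditioned on the event $\mathcal E$ that they do not alter the choice of $i_0$ and $B$. The $k$-th smallest of $n-1$ uniform variables has mean $k/n$, so $-\log\mathbb P(\mathcal E)=O_P(k+1)$.

Without the conditioning on $\mathcal E$, the restrictions of $G\omega$ and $G$ to the complement of $B'$ are a standard Gaussian vector and an independent GOE matrix. By permutation invariance, the mean of $F^\circ$ is then at least the mean objective obtained by deleting $k+1$ uniformly random coordinates from the maximizer of $F$. This deletion loses at most
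$$C\frac{k+1}n\,\mathbb E(\|g\|+\|G\|_{\rm op})\le C\sqrt{k+1}.$$
Dividing the bound (G1) by $\mathbb P(\mathcal E)$, we obtain $F^\circ\ge\mathbb EF-O_P(\sqrt{k+1})$ under the actual law.

For the pair attaining $F^\circ$, the vector $r\omega+z^\circ$ lies in the unit ball. Since $\|\omega\|_1\le C\varepsilon M$,
$$H^*\ge F^\circ+r^2\omega^\top G\omega-2\mu(1+C\varepsilon)r_0\|\omega\|_1.$$
Now insert (4) and Lemma 4.2. For (7), the error $C\sqrt k$ is absorbed because $r_0\varepsilon^{3/2}\sqrt L\ge1$. ∎

For the converse estimate, put $F_\psi(g,G)=\mathbb E_wF(g\cos\psi+w\sin\psi,G)$. Call $(\psi,\eta)\in[0,1]\times[0,4]$ *valid* for the cell if
$$\mathbb P\big(\|\nabla_gF_\psi\|>2r_0\sqrt\eta\big)\le e^{-jL^2}.$$
The pair $(0,2)$ is always valid. Define
$$\Lambda_\eta=\mathbb E\sup_{h\in\mathcal H}\big[h^\top Gh+2\sqrt\eta\,g^\top h-2\mu\|h\|_1\big].$$

**Proposition 4.5.** *If $(\psi,\eta)$ is valid, then*
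$$\mathbb E\sup_{\mathcal C}H\le\mathbb EF+\Lambda_\eta+C\big(\varepsilon m\sqrt L+\psi\sqrt{jL}\big). \tag{8}$$

*Proof.* Write $x=r\omega+z$ with $\omega=h/r_0$. Let $G'$ be an independent copy of $G$, and let $W$ be an independent $n\times n$ matrix of standard Gaussians. The process
$$r^2\omega^\top G'\omega+2r\,z^\top W\omega+z^\top Gz$$
has covariance $2(rr'\omega^\top\omega'+z^\top z')^2$. By nonnegativity this is at most $2(x^\top x')^2$, with equality when the two index pairs agree. So (G3) allows us to replace $x^\top Gx$ by this process.

Next, $v\|x\|_1^2\ge v\|z\|_1^2+2\mu\|h\|_1-C\varepsilon m\sqrt L$. Also $\mathbb E\sup_h|h^\top G'h|\le Cm\sqrt L$ by (3). Dropping the disjointness constraint, we get
$$\mathbb E\sup_{\mathcal C}H\le\mathbb EX+C\varepsilon m\sqrt L,\qquad X=\sup_h\big[h^\top G'h-2\mu\|h\|_1+F(W\omega,G)\big].$$
At a cost of $o(1)$, replace $\mathcal H$ by an $n^{-4}$-net in it with at most $e^{CjL}$ points. By (G4), Jensen's inequality and a union bound,
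$$\max_h\,(F-F_\psi)(W\omega,G)\le C\psi\sqrt{jL}\quad\text{w.h.p.}$$

Let $K=2r_0\sqrt\eta$. By validity, w.h.p. $\|\nabla_gF_\psi\|\le K$ at all the points $W\omega$. On this event $F_\psi(\cdot,G)$ agrees at those points with
$$f(y)=\sup_{\|p\|\le K}\big[p^\top y-F_\psi^*(p)\big]\le F_\psi(y,G),$$
where $F_\psi^*$ is the convex conjugate for fixed $G$. As in Gordon's proof of Chevet's inequality [16],
$$\|p\omega^\top-p'\omega'^\top\|_F^2\le\|p-p'\|^2+K^2\|\omega-\omega'\|^2.$$
Conditionally on $G$ and $G'$, (G3) thus allows us to replace $p^\top W\omega$ by $w^\top p+Kg^\top\omega$. The supremum $X$ with $f$ in place of $F$ therefore has conditional mean at most
$$\mathbb E_wF(w,G)+\mathbb E_g\sup_h\big[h^\top G'h+2\sqrt\eta\,g^\top h-2\mu\|h\|_1\big].$$
All these quantities are $C$-Lipschitz in the relevant Gaussian variables. By (G1), they lie within $O_P(1)$ of their conditional or unconditional means. Hence $\mathbb EX\le\mathbb EF+\Lambda_\eta+C\psi\sqrt{jL}+C$. The last constant is absorbed because $\varepsilon m\sqrt L\ge1$. ∎

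Let $R^2=r_0^2+\eta$. Applying (2) to $h/R$ with $K=j/L^3$ gives
$$\Lambda_\eta\le\sup_{h\in\mathcal H}\ \ell(j)\Big[2(R-R_j)\|h\|_1-\frac{D(h)}R\Big]+C\Big(m+\frac{\sqrt j}L\Big). \tag{9}$$

The next result, proved in Appendix A, says that only the largest entries of the tail count towards $\eta$. Write $\nu_z(u)=\|(z-u)_+\|$ and $\tau=L^{-2}j^{-1/2}$.

**Proposition 4.6.** *(a) The pair $\psi=\varepsilon^2$, $\sqrt\eta=\sup_{\mathcal Z}\nu_z(\tau)+C\varepsilon$ is valid.*

*(b) Fix $\gamma\in(0,1)$. Suppose that $r_0\ge\gamma$, and that some $\tau_1\in(0,\tau)$ satisfies $\|(z\wedge\tau-\tau_1)_+\|\ge\gamma$ for all $z\in\mathcal Z$. Then, for large $n$, the pair $\psi=\gamma/\sqrt L$, $\sqrt\eta=\sup_{\mathcal Z}\nu_z(\tau_1/L^2)+C\varepsilon$ is valid.*

### 4.3 The profile of the solution

The next four proofs follow one scheme. Consider the unit vectors $x\ge0$ that satisfy (5) and the conclusions already obtained, but violate the new claim at a power of two $j$. Split $x$ into its $j$ largest entries and the remainder $z$. Round $\sqrt{s_j}$ down to a power $r_0$ of $1+\varepsilon$, and rescale the first part to a head $h$ of norm $r_0$. Unless stated otherwise, $m$ is $\|h\|_1$ rounded up to a power of two.

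The heads and tails occurring with given $(j,r_0,m)$ define a cell. There are $L^{O(1)}$ such cells, so it suffices to show that each is excluded. In the statements, $s_j$ refers to $\hat x$.

**Lemma 4.7.** *W.h.p. $\sqrt{s_i}\le R_j+C\varepsilon$ for all $j\le\theta^2$ and $i\le2jL^4$.*

*Proof.* Changing $j$ by a factor $L^{O(1)}$ changes $R_j$ by $O(\log L/L)$, and $R_{\theta^2}=1$. It is thus enough to treat $i=j$ for powers of two $j\le\varepsilon M^2/(2L)$.

Suppose $\sqrt{s_j}\ge R_j+C_1\varepsilon$ with $C_1$ large, and take $m=\sqrt j$. With $(\psi,\eta)=(0,2)$, the bounds (8) and (9) give $\mathbb E\sup_{\mathcal C}H\le\mathbb EF+C\sqrt{jL}$. On the other hand, (7) with $k=\lceil jL\rceil$ gives
$$\mathbb EF\le\theta-c\varepsilon^{3/2}L\sqrt j+C\sqrt L.$$
Since $\varepsilon^{3/2}\sqrt L\to\infty$, the cell is excluded. ∎

At most $jL^4$ entries of a tail exceed $\tau$, so $s_j+\nu_z(\tau)^2\le(R_j+C\varepsilon)^2$. From now on, the pair in Proposition 4.6(a) therefore satisfies
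$$R=\sqrt{r_0^2+\eta}\le R_j+C\varepsilon. \tag{10}$$
Put $\delta=\varepsilon^{1/4}$, and let $j_1$ be the power of two in $[1/\varepsilon,2/\varepsilon)$.

**Lemma 4.8.** *W.h.p. $j\hat x_{(j)}^2\le2\delta$ for all $j\ge j_1$.*

*Proof.* Suppose $jx_{(j)}^2\ge\delta$ for a power of two $j\ge j_1$. Then $j\le\theta^2$, $s_j\ge\delta$ and $m_j\ge\sqrt{j\delta}$. Moreover,
$$D(x)\ge\sum_{i\le j}x_{(i)}(s_j-\bar s_i)\ge m_{j/2}(s_j-s_{j/2})\ge\delta m_j/4.$$
By (5) we have $m_j\le\varepsilon M$, so we do obtain a cell. Its heads satisfy $D(h)\ge c\delta m$.

Use the pair of Proposition 4.6(a), for which $\psi\sqrt j\le\varepsilon m$. By (6) and (8)–(10),
$$\mathbb E\sup_{\mathcal C}H\le\theta+C\sqrt L-(c\delta-C\varepsilon)m\sqrt L.$$
The cell is excluded because $\varepsilon=o(\delta)$ and $\delta m\ge c\delta^{3/2}\varepsilon^{-1/2}\to\infty$. ∎

**Lemma 4.9.** *We have $s_{j_1}-s_1\to0$.*

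*Proof.* Fix $a>0$ and suppose $s_{j_1}-s_1\ge a$. Take $j=j_1$ and $m=\sqrt{j_1}$, so that $\varepsilon m\to0$. By Lemma 4.8, $\nu_z(\tau)^2\le C\delta\log L$. The pair of Proposition 4.6(a) thus has $\eta=o(1)$ and $R=r_0+o(1)$.

We have $h_{(1)}/R\le1-a/2$. Applying (3) to $h/R$ gives
$$\Lambda_\eta\le\sup_h2(\ell(1)R-\mu)\|h\|_1-2\ell(1)r_0^2(\kappa_0+a/50)+o(\sqrt L).$$
By (10), $\ell(1)R-\mu\le C\varepsilon\sqrt L$. Since $r_0\le\|h\|_1\le m$, the first term is at most $2(\ell(1)r_0-\mu)r_0+o(\sqrt L)$. As $\ell(1)(1-\kappa_0)=\sqrt L$,
$$\Lambda_\eta\le2r_0^2\sqrt L-2\mu r_0-ca^2\sqrt L.$$
By (6) and (8), the cell is excluded. ∎

**Lemma 4.10.** *Fix $a>0$. W.h.p. no power of two $j\in[L^2,\theta^2]$ satisfies both*
$$j\hat x_{(j)}^2\ge\frac a{2L}\qquad\text{and}\qquad a\le s_j\le R_j^2-a.$$

*Proof.* Suppose $x$ satisfies both conditions. Then $\|z\|^2\ge a$ and $D(x)\ge am_j$. Hence $\sqrt{aj/2L}\le m_j\le\varepsilon M$, and in particular $m\to\infty$.

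Lemma 4.8 gives $iz_{(i)}^2\le2\delta$ for all $i$. For any $u>0$, treating the first $\lfloor\delta/u^2\rfloor$ ranks separately,
$$\big(\nu_z(u/L^2)-\nu_z(u)\big)^2\le\|(z\wedge u-u/L^2)_+\|^2\le\delta+\sum_{\delta/u^2<i\le L^4/u^2}\frac{2\delta}i\le C\delta\log L=o(1).$$
Since $\nu_z(j^{-1/2})=0$, this gives $\nu_z(\tau)=o(1)$. Also $\nu_z(1/n)\ge\sqrt a-o(1)$. So there is a power of two $\tau_1\in[1/2n,\tau)$ for which both $\nu_z(\tau_1)$ and $\nu_z(\tau_1/L^2)$ equal $\sqrt a/2+o(1)$. Then
$$\|(z\wedge\tau-\tau_1)_+\|\ge\nu_z(\tau_1)-\nu_z(\tau)\ge\sqrt a/3.$$

Subdivide the cells according to the $O(L)$ possible values of $\tau_1$. By Proposition 4.6(b), the pair $(\gamma/\sqrt L,a/2)$ is valid for every fixed $0<\gamma\le\sqrt a/3$. Here $R^2\le R_j^2-a/2$, so $R\le R_j-a/4$. By (6), (8) and (9),
$$\mathbb E\sup_{\mathcal C}H\le\theta+C\sqrt L-\big(ca-C\gamma/\sqrt a-o(1)\big)m\sqrt L,$$
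with $c,C$ independent of $\gamma$. For small $\gamma$ the cell is excluded. ∎

**Theorem 4.11 (Condensation law).** *Let $Q_{\rm nom}=0$, $\theta/\sqrt{\log n}\to\infty$ and $\theta\le n^{1/2-c_0}$ for some fixed $c_0>0$. Then*
$$V=(1+o_P(1))\frac{2\log(n/\theta^2)}\theta,\qquad \|x^*\|^2=(1+o_P(1))\frac{2\log(n/\theta^2)}{\theta^2},$$
*and*
$$\max_{1\le j\le n}\left|\,s_j(\hat x)-\frac{\log(n/\theta^2)}{\log\big(n/\min\{j,\theta^2\}\big)}\right|\longrightarrow0.$$

*Proof.* For $\theta\le L^{3/4}$ this follows from Theorem 3.1. Otherwise, Lemma 4.1 gives the first two claims and the case $j\ge\theta^2$. Lemma 4.7 gives the upper bound on $s_j$.

For the lower bound, fix $a>0$ and suppose $s_{j_0}\le R_{j_0}^2-4a$ for some $j_0\le\theta^2$. By Lemmas 4.8 and 4.9,
$$\max_j(s_{2j}-s_j)\to0,\qquad s_{\lceil L^2\rceil}-s_1\to0.$$
Consider the powers of two $j$ with $s_{j_0}+a\le s_j\le s_{j_0}+3a$. W.h.p. they all exceed $\max\{j_0,L^2\}$, and their increments $s_{2j}-s_j$ add up to at least $a$. There are at most $2L$ of them, so one satisfies
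$$j\hat x_{(j)}^2\ge s_{2j}-s_j\ge a/(2L).$$
This $j$ is at most $\theta^2$ by (5), and $a\le s_j\le R_{j_0}^2-a\le R_j^2-a$. By Lemma 4.10, this event has probability $o(1)$. ∎

**Corollary 4.12.** *If in addition $\log\theta/\log n\to\alpha$, then*
$$\hat x_{(1)}^2\to1-2\alpha,\qquad \hat x_{(2)}\to0,\qquad x^*_{(1)}=(1-2\alpha+o_P(1))\frac{\sqrt{2\log n}}\theta.$$
*Asymptotically, the worst-case shift $\theta\hat x\hat x^\top$ has the fraction $(1-2\alpha)^2$ of its squared Frobenius norm in one diagonal entry. The row and column through that entry together hold the fraction $1-4\alpha^2$.*

*Proof.* Take $j=1,2$ in Theorem 4.11. The two fractions are $\hat x_{(1)}^4$ and $1-(1-\hat x_{(1)}^2)^2$. ∎

**Remark 4.13.** The star in the proof of Lemma 4.1 attains the value $(1-o_P(1))V$, although its hub carries almost all of its squared norm. So for $\alpha>0$, the fraction $1-2\alpha$ is not shared by all asymptotically optimal points.

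The law $\sqrt{s_j}\,\ell(j)\approx\mu$ can be read as a balance condition. The $j$ largest coordinates generate a Gaussian field of variance $s_j$ on the other indices. The $j$-th largest value of that field just matches $\mu$, half the marginal price of $\ell_1$-mass in $H$.

## 5 Conclusion

Under GOE noise, enlarging the Wasserstein radius first leaves the solution at a vertex. It then produces a hub with many small companions. For pure noise, the hub's share of the squared norm decreases linearly in $\log\theta$, and the worst-case distribution concentrates on the same index.

We have not treated $\theta=n^{1/2-o(1)}$, Wishart noise, or general nominal matrices at polynomial radii. Our error terms decay very slowly, so the results make no quantitative prediction for instances as small as those in [5].

## Appendix A. Chaos in the external field

We keep the standing assumptions of Section 4. Let $n/2\le d\le n$ and $\varepsilon/2\le\varrho\le1$. An *admissible problem* on $d$ indices is
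$$\max_{(r,z)\in\mathcal T}\big[2r\,g^\top z+z^\top Gz+U(r,z)\big].$$
Here $\mathcal T$ is a finite nonempty set of pairs with $r\in[\varrho,1]$, $z\in\mathbb R^d_+$, $\|z\|\le1$ and $|\operatorname{supp}z|\le\theta^2$. Both $\mathcal T$ and the deterministic function $U$ are invariant under permutations of the indices. The maximizing $z$ is almost surely unique, even conditionally on $g$. Put $b=\varrho\sqrt{c_0L}/32$.

### A.1 The maximizer lives where the field is high

**Lemma A.1.** *For $0<u\le1$, the maximizer satisfies*
$$\mathbb P\Big(\sum_i(z_i\wedge u)^2\,\mathbf 1\{g_i\le b\}>\tfrac14L^{-1/2}\Big)\le e^{-c/(Lu^2)}.$$

*Proof.* Let $\chi$ equal $1$ on $(-\infty,b]$, equal $0$ on $[b+1,\infty)$, and be linear in between. Put $\Psi(z)=\sum_i(z_i\wedge u)^2\chi(g_i)$. Add $\Psi/u$ to the objective. Let $\tilde z$ be the new maximizer and $\Xi$ the increase in optimal value. Then
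$$\Psi(z)/u\le\Xi\le\Psi(\tilde z)/u,$$
and $\Xi$ is $6$-Lipschitz. By (G1), it suffices to prove $\mathbb E\Psi(\tilde z)=o(L^{-1/2})$.

*Step 1: a new index rarely enters.* Let $\mathcal F$ be generated by the data not involving index $d$, and put $p=\mathbb P(\tilde z_d>0\mid\mathcal F)$. We bound the moments of $p$ by a double count in the spirit of [15].

Adjoin $k$ new indices with independent data to $\{1,\dots,d-1\}$. Extend the perturbed problem by padding with zeros and permuting. Then $\mathbb Ep^k$ is the probability that each new index, when adjoined alone, enters the maximizer. On that event every nonempty set of new indices raises the optimal value, so its maximizer uses one of them. The new indices can therefore be ordered so that each belongs to the maximizer obtained after deleting its predecessors from the enlarged problem.

There are at most $\theta^{2k}$ sequences of $k$ indices with this property. Exchangeability gives
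$$\mathbb Ep^k\le k!\,(\theta^2/d)^k\le k!\,(2n^{-2c_0})^k.$$
Taking $k=\lceil4/c_0\rceil$, we get $\mathbb P(p>n^{-c_0})\le n^{-3}$.

*Step 2: a higher field compensates for a change of the row.* Condition on $\mathcal F$, with $p\le n^{-c_0}$. Let $\xi=(G_{d1},\dots,G_{d,d-1},G_{dd}/\sqrt2)$ and fix $y>0$. Let $A$ be the set of $\xi$ for which, for some $g_d\le b+1$, some maximizer has $\tilde z_d\ge y$.

Starting from such a pair $(g_d,\xi)$, move $\xi$ by at most $t=\varrho b/4$, and raise $g_d$ to any value at least $2b+1$. Call the increase $\zeta\ge b$. The perturbed objective at any $(r,z)$ changes by an amount between
$$(2\varrho\zeta-2t-1)z_d\ge\varrho\zeta z_d\qquad\text{and}\qquad(2\zeta+2t)z_d\le3\zeta z_d.$$
A new maximizer gains at least as much as the old one, so it has $\tilde z_d\ge\varrho y/3$. With $A_t$ denoting the $t$-neighbourhood of $A$, it follows that
$$\bar\Phi(2b+1)\,\mathbb P(\xi\in A_t)\le q:=\mathbb P(\tilde z_d\ge\varrho y/3\mid\mathcal F)\le n^{-c_0}.$$
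Hence $\mathbb P(\xi\in A_t)\le e^{3b^2}q\le\bar\Phi(\sqrt{c_0L}/2)$. Since $t\sqrt{c_0L}/2=4b^2$, (G2) gives
$$\mathbb P(\tilde z_d\ge y,\ g_d\le b+1\mid\mathcal F)\le\mathbb P(\xi\in A)\le e^{-b^2}q.$$
Integrate against $2y\,dy$, take expectations and sum over the indices. This yields
$$\mathbb E\Psi(\tilde z)\le9\varrho^{-2}e^{-b^2}+n^{-2}=o(L^{-1/2}).\qquad∎$$

### A.2 Two correlated fields

**Lemma A.2.** *Consider two admissible problems with the same $d$, $\varrho$ and $G$. Let their fields $(g_i,g_i')$ be independent standard Gaussian pairs of correlation $\rho\in[0,1)$, independent of $G$. Let $z,z'$ be the maximizers, and put $\kappa=b\sqrt{(1-\rho)/(1+\rho)}$.*

*Let $\phi$ satisfy $0\le\phi(t)\le t\wedge u$, where $0<u\le1$, and set $y=\phi(z)$ and $y'=\phi(z')$ entrywise. With probability at least $1-4e^{-c/(Lu^2)}$,*
$$\|y\wedge y'\|^2\le\bar\Phi(\kappa)\big(\|y\|^2+\|y'\|^2\big)+L^{-1/2}.$$

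*Proof.* Put $\xi=(g'-\rho g)/\sqrt{1-\rho^2}$ and $\xi'=(g-\rho g')/\sqrt{1-\rho^2}$. If $g_i>b$ and $g_i'>b$, then $\xi_i+\xi_i'>2\kappa$. Therefore
$$\|y\wedge y'\|^2\le\sum_iy_i^2\big(\mathbf 1\{\xi_i>\kappa\}+\mathbf 1\{g_i\le b\}\big)+\sum_iy_i'^2\big(\mathbf 1\{\xi_i'>\kappa\}+\mathbf 1\{g_i'\le b\}\big).$$
The vector $\xi$ is standard Gaussian and independent of $y$, and $\sum_iy_i^4\le u^2$. By Hoeffding's inequality,
$$\sum_iy_i^2\mathbf 1\{\xi_i>\kappa\}\le\bar\Phi(\kappa)\|y\|^2+\tfrac14L^{-1/2}$$
except with probability $e^{-c/(Lu^2)}$. The same holds for $\xi'$ and $y'$. Lemma A.1 bounds the two remaining sums. ∎

### A.3 Proof of Proposition 4.6

Given $(g,G)$, take two conditionally independent copies $g',g''$ of $g\cos\psi+w\sin\psi$. Their correlation is $\rho=\cos^2\psi$. Let $(r',z')$ and $(r'',z'')$ attain $F(g',G)$ and $F(g'',G)$. These problems are admissible with $\varrho=r_0/2$. We claim that
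$$\mathbb P\big(\|z'\wedge z''\wedge u\|^2>2L^{-1/2}\big)\le Ce^{-cjL^3}, \tag{11}$$
with $u=\tau$ in case (a) and $u=\tau_1/L^2$ in case (b).

*The claim suffices.* We have
$$\|\mathbb E[z'\wedge u\mid g,G]\|^2=\mathbb E\big[(z'\wedge u)^\top(z''\wedge u)\mid g,G\big]\le\sqrt2\,\mathbb E\big[\|z'\wedge z''\wedge u\|\mid g,G\big].$$
By (11) and Markov's inequality, this is at most $CL^{-1/4}=C\varepsilon^2$, except with probability $e^{-jL^2}$. Now $\nabla_gF_\psi=2\cos\psi\,\mathbb E[r'z'\mid g,G]$ and $0\le z'=(z'-u)_++z'\wedge u$. Outside the exceptional event we thus have
$$\|\nabla_gF_\psi\|\le2r_0\Big(\sup_{\mathcal Z}\nu_z(u)+C\varepsilon\Big).$$

*Case (a).* Here $\kappa\ge c\varepsilon^3\sqrt L=cL^{1/8}$. Lemma A.2 with $\phi(t)=t\wedge\tau$ gives (11).

*Case (b).* Constants may now depend on $\gamma$. We only know $\kappa\ge c$, so we apply Lemma A.2 twice. The first application shows that the larger entries of $z'$ and $z''$ differ by a fixed amount. The second treats that difference as a fixed change in the field acting on the smaller entries.

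First take $\phi(t)=(t\wedge\tau-\tau_1)_+$, and put $y'=\phi(z')$ and $y''=\phi(z'')$. Both vectors have norm at least $\gamma-o(1)$, and
$$\|y'\wedge y''\|^2\ge\tfrac12\big(\|y'\|^2+\|y''\|^2\big)-\|y'-y''\|.$$
Since $\bar\Phi(\kappa)\le1/2-c$, Lemma A.2 gives $\|y'-y''\|\ge c$, except with probability $4e^{-cjL^3}$.

Let $S=\{i:\max(z_i',z_i'')>\tau_1\}$, so that $|S|\le2\min\{\tau_1^{-2},\theta^2\}$. The function $\phi$ is $1$-Lipschitz and vanishes on $[0,\tau_1]$, hence $\|z_S'-z_S''\|\ge c$. Consider the vectors $p'=(r',z'_S)$ and $p''=(r'',z''_S)$. Their first entries are bounded below and have ratio $1+O(\varepsilon)$. The cosine of the angle between them is therefore at most $1-c$.

Now fix any deterministic triple $(S,p',p'')$ with these properties. On the complement of $S$, define the fields
$$\frac{r'g'+Gz'_S}{\|p'\|}\qquad\text{and}\qquad\frac{r''g''+Gz''_S}{\|p''\|}.$$
They form independent standard Gaussian pairs with correlation in $[0,1-c]$, and they are independent of the block $G_{S^c\times S^c}$. Freezing the variables $(r,z_S)$ at $p'$, respectively $p''$, leaves two admissible problems on $S^c$ with these fields. Their field strengths are the constants $\|p'\|,\|p''\|\in[\varrho,1]$.

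For these two problems $\kappa\ge c\sqrt L$. By Lemma A.2 with $\phi(t)=t\wedge u$, their maximizers contribute at most $\frac32L^{-1/2}$ to the squared norm in (11), except with probability $4e^{-cL^3/\tau_1^2}$. The indices in $S$ contribute at most $|S|u^2\le2L^{-4}$.

All entries of $p'$ and $p''$ are multiples of $n^{-4}$, so there are at most $e^{CL/\tau_1^2}$ triples. Take a union bound over them. For the triple that actually occurs, the restrictions of $z'$ and $z''$ to $S^c$ are the maximizers of the frozen problems. Since $\tau_1^{-2}\ge j$, this proves (11). ∎
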